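# The Metric Generated by Wasserstein-2 Transport of Gaussian Mixtures over a Continuous Parameter Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Mehrotra compare two Gaussian mixtures through the cheapest transport between their mixing laws on a continuous mean–covariance set. We ask whether this cost is a metric and, if it is not, which metric it generates. On a compact convex product set with a full-dimensional mean set, the triangle inequality holds only when the covariance is fixed. Otherwise it fails by an unbounded factor. We then identify the metric obtained by chaining short transports. It is the value of a Benamou–Brenier problem whose continuity equation is tested only against solutions of the heat equation.

When the means are free and the covariances have a floor $\delta I$, this metric is a transport distance with drift and *signed* diffusion between the deconvolved laws. It does not depend on the covariance ceiling. The formula yields a square-root substitute for the triangle inequality, valid for chains of any length and sharp within a factor $\sqrt3$ in every dimension. For linear chance constraints, we prove strong duality over balls of the new metric. We also show that allowing the nominal mixing law to change raises the first-order worst-case risk by a factor of order $\delta^{-1/4}$.

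## 1. Introduction

We consider Gaussian mixtures $\mathcal N[\lambda]=\int\mathcal N(m,Q)\,d\lambda(m,Q)$ on $\mathbb R^n$ whose mixing law $\lambda$ lives on a mean–covariance set $\mathcal S=\Theta\times\Xi$. Let $d(s,s')=W_2(\mathcal N(s),\mathcal N(s'))$ be the Bures–Wasserstein distance, and let $\mathbf W$ be the Wasserstein-2 distance between probability measures on $(\mathcal S,d)$. Our subject is

$$
W_{\mathcal S}(\mu_0,\mu_1)=\inf\{\mathbf W(\lambda_0,\lambda_1):\ \mathcal N[\lambda_0]=\mu_0,\ \mathcal N[\lambda_1]=\mu_1\}. \tag{1}
$$

Dey and Mehrotra [12] introduced the square of (1) as a Wasserstein-2-type metric for the distributionally robust program

$$
\min_{x\in\mathcal X}\ c^\top x\quad\text{s.t.}\quad \sup_{\mu\in\mathfrak D}\ \mu[\xi^\top x>b]\le 1-\theta. \tag{2}
$$

They show that it equals the cost of optimal transport in $\mathbb R^n$ with couplings restricted to Gaussian mixtures [12, Theorem 3]. If all degenerate Gaussians are admitted, (1) is just $W_2$. Their optimization model, however, requires a covariance floor $Q\succeq\delta I$. Whether (1) is then a metric is not examined in [12].

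The difficulty is that a mixture can have many mixing laws. A transport may arrive at $\mu$ through one of them and leave through another. This suggests the *generated metric*

$$
D_{\mathcal S}(\mu_0,\mu_1)=\inf\Big\{\sum_{j=1}^k W_{\mathcal S}(\mu^{j-1},\mu^j):\ k\ge1,\ \mu^0=\mu_0,\ \mu^k=\mu_1\Big\}. \tag{3}
$$

Its intrinsic version $\bar D_{\mathcal S}$ is the increasing limit, as $h\downarrow0$, of the same infimum over chains whose links all have length at most $h$. Mixing optimal Gaussian couplings gives $W_2\le W_{\mathcal S}$, and hence $W_2\le D_{\mathcal S}\le W_{\mathcal S}$. Thus $D_{\mathcal S}$ is the largest metric below $W_{\mathcal S}$.

### 1.1 Changing the Mixing Law Shortens Transport

Take $\mathcal S=\mathbb R^n\times\{Q\succeq\delta I\}$ and the three finite mixtures

$$
\mu_0=\mathcal N(0,\delta I),\qquad \mu=\mathcal N(0,(\delta+\tau)I),\qquad \mu_1=\nu*\mathcal N(0,\delta I),
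$$

where $\nu$ is a finitely supported approximation of $\mathcal N(0,\tau I)$. Viewed as a single component, $\mu$ is within $\sqrt n(\sqrt{\delta+\tau}-\sqrt\delta)$ of $\mu_0$. Viewed as a location mixture with covariance $\delta I$, it is arbitrarily close to $\mu_1$. In contrast, $\mu_0$ and $\mu_1$ each have only one mixing law (Lemma 1). As $\nu\to\mathcal N(0,\tau I)$ in $W_2$, we therefore get

$$
W_{\mathcal S}(\mu_0,\mu_1)\to\sqrt{n\tau},\qquad D_{\mathcal S}(\mu_0,\mu_1)\to\sqrt n\big(\sqrt{\delta+\tau}-\sqrt\delta\big). \tag{4}
$$

For small $\tau$, the direct route costs order $\sqrt\tau$ and the detour costs order $\tau$. We determine the combined effect of all such detours.

### 1.2 Contributions

**1.2.1 Contributions to optimal transport.** Theorem 1 decides when (1) is a metric. Theorem 2 gives exact dynamic and dual formulas for $\bar D_{\mathcal S}$ on every compact convex product set with nonempty interior. Theorem 3 treats free means and a floor $\delta I$. Writing $\mu_i=\nu_i*\mathcal N(0,\delta I)$, it states that

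$$
D_{\mathcal S}(\mu_0,\mu_1)^2=\inf\Big\{\int_0^1\!\!\int\Big(|v|^2+\frac{\|A\|_F^2}{\delta}\Big)d\nu_t\,dt:\ \ \partial_t\nu+\operatorname{div}(v\nu)=\nabla^2\!:\!(A\nu)\Big\}, \tag{5}
$$

where the symmetric matrix field $A$ has no sign constraint. Theorem 4 uses (5) to bound how much any chain can save.

**1.2.2 Contributions to robust optimization.** Theorem 5 gives a semi-infinite dual of the worst-case probability in (2) over a ball of $\bar D_{\mathcal S}$. Theorem 6 computes the small-radius behavior of this probability and compares it with that of the ambiguity set in [12]. The duality and the algorithm of [12] do not use the triangle inequality, so our negative results do not affect them.

### 1.3 Organization

Section 2 discusses related work. Section 3 treats the triangle inequality. Sections 4 and 5 identify the generated metric, and Section 6 returns to chance constraints. Appendix A states the known results we use.

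### 1.4 Notation and Basic Definitions

We write $\mathbb S^n$ and $\mathbb S^n_{++}$ for the symmetric and the positive definite matrices, and $A:B=\operatorname{tr}(AB)$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The point mass at $s$ is $\varepsilon_s$, and $\gamma_Q=\mathcal N(0,Q)$. The standard normal density and distribution function are $\phi$ and $\Phi$. Functions in $C_b^\infty$ are bounded together with all their derivatives. Positive constants $c,C$ may change from line to line.

The sets $\Theta\subseteq\mathbb R^n$ and $\Xi\subset\mathbb S^n_{++}$ are always closed and convex. Mixing laws satisfy $\int(|m|^2+\operatorname{tr}Q)\,d\lambda<\infty$, and $\mathbb{GM}(\mathcal S)$ is the set of their mixtures.

The distance $d$ is Riemannian (Appendix A.1). A tangent vector $V=(a,H)$ at $s=(m,Q)$ has norm

$$
\|V\|_s^2=|a|^2+\operatorname{tr}(LQL),\qquad\text{where } LQ+QL=H. \tag{6}
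$$

We write $\partial_Vu$ for a directional derivative and $\|\nabla u\|_s$ for the dual norm of the differential of $u$.

The moment generating function of $\mathcal N(m,Q)$ at $\omega\in\mathbb R^n$ solves the heat equation in the parameters:

$$
e_\omega(m,Q)=\exp\big(\omega^\top m+\tfrac12\omega^\top Q\omega\big),\qquad \partial_{(0,H)}e_\omega=\tfrac12H:\nabla_m^2e_\omega. \tag{7}
$$

Two compactly supported mixing laws give the same mixture exactly when they give every $e_\omega$ the same integral.

## 2. Literature Review

### 2.1 Transport between Gaussian Mixtures

Chen, Georgiou and Tannenbaum [10] and Delon and Desolneux [11] transport finite mixing laws. These are identifiable among finite mixing laws, so the resulting cost is a metric. Dusson, Ehrlacher and Nouaime [13] extend this to other families of components. Lambert et al. [17] use $\mathbf W$ on general mixing laws to define gradient flows.

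The non-identifiability of general normal mixtures is classical [22], and the role of the heat equation in it is well known [15]. Definition (3) is the usual quotient construction of metric geometry [9]. To our knowledge, this quotient has not previously been computed for Gaussian mixtures.

### 2.2 Dynamic Transport with Diffusion

The dynamic formula for $W_2$ is due to Benamou and Brenier [4]. Versions with a controlled nonnegative diffusion appear in [16, 21]. The closest relative of (5) is the signed diffusive distance of Baradat, Benamou and Vialard [2], which is defined on the circle and has no drift. There the signed diffusion is part of the definition. Here it is derived, in every dimension, from the static problem (1).

Rio [19] bounded $W_2^2$ by four times the second Zolotarev distance on the line. Bołbotowski and Bouchitté [8] proved this in all dimensions. Proposition 4 below is a dynamic inequality that also allows a drift, and its driftless case follows from [8]. Its proof uses Lasry–Lions regularization [18], which Bernard [5] applied to Hamilton–Jacobi subsolutions.

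### 2.3 Wasserstein Robust Optimization

The dual in [12] applies the theorem of Blanchet and Murthy [7] around one fixed mixing law. Small-radius expansions for ordinary Wasserstein balls are given by Bartl et al. [3], and Lemma 2 is an instance of that type of expansion. Our balls depend only on the nominal distribution, which leads to a different dual and a different sensitivity.

## 3. The Triangle Inequality on a Compact Parameter Set

**Theorem 1.** *Let $\Theta$ and $\Xi$ be compact and convex, and let $\Theta$ have nonempty interior. Then $W_{\mathcal S}$ is a metric if and only if $\Xi$ is a singleton. Moreover:*

*(i) If $\Xi$ is not a singleton, then for all small $\tau>0$ there are $\mu_0,\mu,\mu_1\in\mathbb{GM}(\mathcal S)$ with*
$$W_{\mathcal S}(\mu_0,\mu)+W_{\mathcal S}(\mu,\mu_1)\le C\tau,\qquad W_{\mathcal S}(\mu_0,\mu_1)\ge c\sqrt\tau .$$

*(ii) If $n\ge2$ and $\Xi$ has nonempty interior, there are $\mu\in\mathbb{GM}(\mathcal S)$ and finite mixtures $\mu_0^j,\mu_1^j$ such that $W_{\mathcal S}(\mu_i^j,\mu)\to0$ for $i=0,1$, while $W_{\mathcal S}(\mu_0^j,\mu_1^j)$ has a positive limit.*

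Both parts apply to the boxes and semidefinite intervals used in [12]. Lower bounds on (1) must account for every mixing law, so we first identify mixtures that have only one.

**Lemma 1.** *Each of the following is the only mixing law on $\mathcal S$ of its mixture.*

*(a) $\nu\otimes\varepsilon_{Q_0}$, where $\nu$ has compact support in $\Theta$ and $Q_0$ minimizes the trace on $\Xi$.*

*(b) $\varepsilon_{m_0}\otimes\kappa$, where $\mathcal S$ is compact, $m_0$ is an extreme point of $\Theta$, and $\kappa$ has finite support in $\Xi$.*

*Proof.* Let $\lambda$ be any mixing law of the same mixture.

(a) For $r>0$, comparing moment generating functions gives
$$\int\exp\big(r\omega^\top m+\tfrac{r^2}2\omega^\top(Q-Q_0)\omega\big)\,d\lambda=\int e^{r\omega^\top m}d\nu\le e^{Cr|\omega|}.$$
If $\omega^\top(Q-Q_0)\omega>0$ with positive probability, the left side grows at least like $e^{cr^2}$, which is impossible. Using all rational $\omega$, we get $Q\preceq Q_0$ almost surely. Minimality of the trace forces $Q=Q_0$. The displayed identity then determines the law of $m$.

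(b) The mean of the mixture is the extreme point $m_0$, so $m=m_0$ almost surely. The integrals of $e_{r\omega}$ then show that $\omega^\top Q\omega$ has the same law under $\lambda$ as under $\kappa$. Taking coordinate vectors and their pairwise sums for $\omega$ shows that $\lambda$ has finite support. Finally, choose $\omega$ so that $Q\mapsto\omega^\top Q\omega$ is injective on the union of the two supports. The two laws must then agree. ∎

*Proof of Theorem 1.* If $\Xi$ is a singleton, Lemma 1(a) shows that $W_{\mathcal S}$ is the $W_2$ distance between the laws of the means. The converse follows from (i).

*Part (i).* Translate so that $0\in\operatorname{int}\Theta$. Let $Q_0$ minimize the trace on $\Xi$. Choose $B\ne0$ with $Q_0+B\in\Xi$ and $\|B\|_{\rm op}\le1$, and put $Q_r=Q_0+rB$. For $0\le r\le\tau\le1$, let $f_r$ be the density of $\mathcal N(0,2\tau I-rB)$.

Fix a smooth cutoff $0\le\chi\le1$ that is supported in $\Theta$ and equals one near $0$. Since $\partial_rf_r=-\frac12B:\nabla^2f_r$, equation (7) and integration by parts give
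$$\frac d{dr}\int e_\omega(m,Q_r)\,\chi f_r\,dm=\int e_\omega(m,Q_r)\,h_r\,dm,\qquad h_r=\tfrac12B:\big(\nabla^2(\chi f_r)-\chi\nabla^2f_r\big).$$
The function $h_r$ vanishes near $0$ and outside $\Theta$. Hence the signed measure $\kappa=\int_0^\tau(h_r\,dm)\otimes\varepsilon_{Q_r}\,dr$ lives on $\mathcal S$ and has total variation $O(e^{-c/\tau})$.

Integrating in $r$ shows that the positive measures
$$(\chi f_0\,dm)\otimes\varepsilon_{Q_0}+\kappa^+\qquad\text{and}\qquad(\chi f_\tau\,dm)\otimes\varepsilon_{Q_\tau}+\kappa^-$$
give each $e_\omega$ the same integral. Their common mass is $1+O(e^{-c/\tau})$. After normalization they are mixing laws of one mixture $\mu$.

Let $\nu_0$ and $\nu_1$ be the normalizations of $\chi f_0$ and $\chi f_\tau$, and set $\mu_i=\nu_i*\gamma_{Q_0}$. On a compact set, $\mathbf W^2$ is at most a constant times the total variation distance. The first mixing law of $\mu$ therefore gives $W_{\mathcal S}(\mu_0,\mu)=O(e^{-c/\tau})$. The second gives $W_{\mathcal S}(\mu,\mu_1)=O(\tau)$, by moving $Q_\tau$ to $Q_0$. On the other hand, Lemma 1(a) gives
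$$W_{\mathcal S}(\mu_0,\mu_1)=W_2(\nu_0,\nu_1)=\sqrt\tau\,W_2(\gamma_{2I},\gamma_{2I-B})+O(e^{-c/\tau}).$$

*Part (ii).* In the coordinates $q_{ij}$, $i\le j$, of $Q$, the operator $\Box=\partial_{q_{12}}^2-4\partial_{q_{11}}\partial_{q_{22}}$ annihilates every $e_\omega$. Take a nonzero $\zeta\in C_c^\infty(\operatorname{int}\Xi)$. Its Fourier transform shows that $\Box\zeta\ne0$. The positive and negative parts of $\Box\zeta$ have equal mass, and we normalize them to probability measures $\kappa_0\neq\kappa_1$.

Let $m_0$ be an extreme point of $\Theta$. By integration by parts, $\varepsilon_{m_0}\otimes\kappa_0$ and $\varepsilon_{m_0}\otimes\kappa_1$ have the same mixture $\mu$. Choose finitely supported $\kappa_i^j\to\kappa_i$ on $\Xi$, and put $\mu_i^j=\mathcal N[\varepsilon_{m_0}\otimes\kappa_i^j]$. Then $W_{\mathcal S}(\mu_i^j,\mu)\to0$. By Lemma 1(b),
$$W_{\mathcal S}(\mu_0^j,\mu_1^j)\to\mathbf W(\varepsilon_{m_0}\otimes\kappa_0,\ \varepsilon_{m_0}\otimes\kappa_1)>0.\qquad ∎$$

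## 4. Dynamic and Dual Formulations of the Generated Metric

**Assumption 1.** The set $\mathcal S=\Theta\times\Xi\subset\mathbb R^n\times\mathbb S^n_{++}$ is compact and convex and has nonempty interior.

Let $\mathcal U$ consist of the finite sums $u_t(s)=\sum_ja_j(t)e_{\omega_j}(s)$ with $a_j\in C^\infty(\mathbb R)$. For $\mu=\mathcal N[\lambda]$, the number $\langle u_t,\mu\rangle=\int u_t\,d\lambda$ does not depend on the choice of $\lambda$.

**Definition 1.** A *relaxed flow* from $\mu_0$ to $\mu_1$ is a Borel family $(\lambda_t)_{0\le t\le1}$ of probability measures on $\mathcal S$, together with a Borel vector field $V_t(s)$, such that the action $\mathcal A=\int_0^1\!\int\|V_t\|_s^2\,d\lambda_t\,dt$ is finite and

$$
\langle u_1,\mu_1\rangle-\langle u_0,\mu_0\rangle=\int_0^1\!\!\int(\partial_tu+\partial_{V_t}u)\,d\lambda_t\,dt\qquad\forall u\in\mathcal U. \tag{8}
$$

Since only solutions of the heat equation are tested, $\lambda_t$ may change at no cost as long as its mixture does not. The associated dual value is

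$$
\mathcal V=\sup\Big\{\langle u_1,\mu_1\rangle-\langle u_0,\mu_0\rangle:\ u\in\mathcal U,\ \ \partial_tu+\tfrac12\|\nabla u\|_s^2\le0\ \text{ on }[0,1]\times\mathcal S\Big\}. \tag{9}
$$

**Theorem 2.** *Under Assumption 1, for all $\mu_0,\mu_1\in\mathbb{GM}(\mathcal S)$,*
$$\bar D_{\mathcal S}(\mu_0,\mu_1)^2=\min_{\text{relaxed flows}}\mathcal A=2\mathcal V .$$
*Moreover, $D_{\mathcal S}\le\bar D_{\mathcal S}\le C D_{\mathcal S}$, with $C$ depending only on $\mathcal S$. If $\mathcal S$ contains the Bures–Wasserstein geodesics between its points, then $D_{\mathcal S}=\bar D_{\mathcal S}$. This holds in particular for $\Xi=\{\delta I\preceq Q\preceq\bar Q\}$.*

We prove the identity through a cycle of three inequalities.

### 4.1 From Chains to Dual Potentials

**Proposition 1.** $2\mathcal V\le\bar D_{\mathcal S}(\mu_0,\mu_1)^2$.

*Proof.* Let $u$ be feasible in (9). If $\mu_0=\mu_1$, its objective is nonpositive because $\partial_tu\le0$.

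Otherwise take a chain with links $\ell_j\in(0,h]$ and total length $\ell\ge W_2(\mu_0,\mu_1)>0$. Partition $[0,1]$ into intervals $[t_{j-1},t_j]$ of length $\Delta_j=\ell_j/\ell$. Geodesics between points of $\mathcal S$ stay in a fixed compact set. Taylor's formula at $(t_{j-1},s)$ therefore gives, with $d=d(s,s')$,
$$u_{t_j}(s')-u_{t_{j-1}}(s)\le\Delta_j\partial_tu+d\,\|\nabla u\|_s+C(\Delta_j^2+d^2)\le\frac{d^2}{2\Delta_j}+C(\Delta_j^2+d^2).$$
Integrate against couplings that approach the cost of link $j$, and sum over $j$. The left sides telescope, because $\langle u_t,\mu\rangle$ is independent of the mixing law. Thus
$$\langle u_1,\mu_1\rangle-\langle u_0,\mu_0\rangle\le\ell^2/2+Ch(\ell^{-1}+\ell).$$
Take nearly optimal chains and let $h\downarrow0$. ∎

### 4.2 From Dual Potentials to Flows

**Proposition 2.** *If $\mathcal V<\infty$, there is a relaxed flow with $\mathcal A\le2\mathcal V$.*

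*Proof.* For $u\in\mathcal U$, let $M(u)$ be the maximum of $\partial_tu+\frac12\|\nabla u\|_s^2$ on $[0,1]\times\mathcal S$. The function $u-tM(u)$ is feasible in (9). Hence
$$\inf_{u\in\mathcal U}\ \max_{P}\Big\{\int\big(\partial_tu+\tfrac12\|\nabla u\|_s^2\big)dP-\langle u_1,\mu_1\rangle+\langle u_0,\mu_0\rangle\Big\}\ge-\mathcal V,$$
where $P$ ranges over probability measures on $[0,1]\times\mathcal S$. By the minimax theorem (Appendix A.2), a single $P$ satisfies
$$\Psi(u):=\langle u_1,\mu_1\rangle-\langle u_0,\mu_0\rangle-\int\partial_tu\,dP\le\mathcal V+\tfrac12\int\|\nabla u\|_s^2\,dP\qquad\forall u\in\mathcal U.$$
Replacing $u$ by its multiples gives $\Psi(u)^2\le2\mathcal V\int\|\nabla u\|_s^2\,dP$. The Riesz theorem now provides a field $V$ with $\int\|V\|_s^2\,dP\le2\mathcal V$ and $\Psi(u)=\int\partial_Vu\,dP$.

Taking $u$ independent of $s$ shows that the time marginal of $P$ is Lebesgue measure. Disintegrating $P=dt\,\lambda_t(ds)$ yields (8). ∎

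### 4.3 From Flows to Chains

**Proposition 3.** *Every relaxed flow satisfies $\bar D_{\mathcal S}(\mu_0,\mu_1)^2\le\mathcal A$.*

*Proof.* Extend the flow to $t\in\mathbb R$ with $V_t=0$ outside $[0,1]$, using a fixed mixing law of $\mu_0$ for $t<0$ and of $\mu_1$ for $t>1$. Then (8) gives, in the sense of distributions on $\mathbb R$,

$$
\frac d{dt}\int e_\omega\,d\lambda_t=\int\partial_{V_t}e_\omega\,d\lambda_t\qquad\forall\omega. \tag{10}
$$

*Step 1: smoothing that preserves (10).* Fix $(\bar m,\bar Q)\in\operatorname{int}\mathcal S$ and a small $\eta>0$. Put $k=1-\eta$ and
$$T(m,Q)=\big(km+(1-k)\bar m,\ \ k^2Q+(1-k^2)\bar Q\big).$$
Because $\mathcal S$ is a convex product set, $T(\mathcal S)$ is a compact subset of its interior. The two scaling factors are chosen so that, for each shift $z$, the function $e_\omega(Ts+z)$ is a constant multiple of $e_{k\omega}(s)$.

Let $\zeta(r,z)$ be a smooth probability density supported where $|r|,|z|\le\eta$ and $T(\mathcal S)+z\subset\operatorname{int}\mathcal S$. With $T'$ the linear part of $T$, define on $\mathcal S$
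$$p_t(s)=\frac\eta{\operatorname{vol}\mathcal S}+(1-\eta)\iint\zeta(t-r,s-Ts')\,d\lambda_r(s')\,dr,$$
$$J_t(s)=(1-\eta)\iint\zeta(t-r,s-Ts')\,T'V_r(s')\,d\lambda_r(s')\,dr.$$
The $p_t$ are smooth probability densities bounded below. The $J_t$ are smooth and supported in a fixed compact subset of $\operatorname{int}\mathcal S$. Applying (10) with $k\omega$ gives

$$
\frac d{dt}\int e_\omega\,p_t\,ds=-\int e_\omega\operatorname{div}J_t\,ds. \tag{11}
$$

We have $\|T'V\|_{Ts+z}\le(1+C\eta)\|V\|_s$ uniformly, so Cauchy–Schwarz gives

$$
\iint\frac{\|J_t\|_s^2}{p_t}\,ds\,dt\le(1+C\eta)^2\mathcal A. \tag{12}
$$

Also, $p_{-\eta}$ and $p_{1+\eta}$ are within $C\sqrt\eta$, in $\mathbf W$, of the chosen mixing laws of $\mu_0$ and $\mu_1$.

*Step 2: alternating transport with changes of mixing law.* Partition $[-\eta,1+\eta]$ into intervals $[t_{j-1},t_j]$ of length $\Delta$. On the $j$th interval put
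$$q_t^j=p_{t_{j-1}}-\int_{t_{j-1}}^t\operatorname{div}J_r\,dr .$$
For fixed $\eta$, we have $q_t^j-p_t=O(\Delta)$ uniformly. So for small $\Delta$, each $q_t^j$ is a probability density with $q_t^j\ge(1-\eta)p_t$. It solves the ordinary continuity equation and is therefore carried by the flow of the smooth field $J_t/q_t^j$. By Minkowski's inequality,
$$\mathbf W(q^j_{t_{j-1}},q^j_{t_j})\le\int_{t_{j-1}}^{t_j}\Big(\int\frac{\|J_t\|_s^2}{q_t^j}\,ds\Big)^{1/2}dt .$$

By (11), $q^j_{t_j}$ and $p_{t_j}$ are mixing laws of exactly the same mixture. The right side thus bounds $W_{\mathcal S}(\mathcal N[p_{t_{j-1}}],\mathcal N[p_{t_j}])$. Adding the two end links and using (12), we obtain a chain from $\mu_0$ to $\mu_1$ of length at most $(1+C\eta)\sqrt{\mathcal A}+C\sqrt\eta$. For small $\Delta$, all its links are at most $C\sqrt\eta$. Let $\eta\downarrow0$. ∎

*Proof of Theorem 2.* On $\mathcal S$, the distance $d$ is bi-Lipschitz equivalent to the Euclidean distance. Interpolating coupled parameters along straight segments therefore divides any link into arbitrarily short ones, while multiplying its length by at most $C$. Hence $\bar D_{\mathcal S}\le CD_{\mathcal S}<\infty$. If geodesics stay in $\mathcal S$, interpolating along them gives $C=1$. Appendix A.1 shows that they do for $\Xi=\{\delta I\preceq Q\preceq\bar Q\}$. Propositions 1–3 give the identity and the attainment of the minimum. ∎

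## 5. Reduction to the Covariance Floor

We now remove the bounds on the means. The problem then reduces from $n+n(n+1)/2$ state variables to $n$.

**Assumption 2.** $\mathcal S=\mathbb R^n\times\Xi$, where $\{\delta I\preceq Q\preceq\Lambda I\}\subseteq\Xi\subseteq\{Q\succeq\delta I\}$ for some $\Lambda>\delta>0$.

Every $\mu=\mathcal N[\lambda]$ then equals $\nu*\gamma_{\delta I}$, where $\nu=\int\mathcal N(m,Q-\delta I)\,d\lambda$. Characteristic functions show that this *deconvolved law* $\nu$ depends only on $\mu$. Every law with finite second moment arises as a deconvolved law.

**Definition 2.** A *signed diffusion* from $\nu_0$ to $\nu_1$ consists of probability measures $\nu_t$ on $\mathbb R^n$ and fields $v_t(y)\in\mathbb R^n$ and $A_t(y)\in\mathbb S^n$, all Borel. We require that the action $\int_0^1\!\int(|v|^2+\delta^{-1}\|A\|_F^2)\,d\nu_t\,dt$ be finite and that

$$
\int g_1\,d\nu_1-\int g_0\,d\nu_0=\int_0^1\!\!\int\big(\partial_tg+v\cdot\nabla g+A:\nabla^2g\big)\,d\nu_t\,dt\qquad\forall g\in C_b^\infty([0,1]\times\mathbb R^n). \tag{13}
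$$

Let $\mathcal B_\delta(\nu_0,\nu_1)^2$ be the infimum of the action.

### 5.1 The Signed-Diffusion Formula

**Theorem 3.** *Under Assumption 2, $D_{\mathcal S}(\mu_0,\mu_1)=\mathcal B_\delta(\nu_0,\nu_1)$ for all $\mu_i=\nu_i*\gamma_{\delta I}\in\mathbb{GM}(\mathcal S)$. If $\mu_0$ and $\mu_1$ have compactly supported mixing laws, this is also the limit of $D_{\mathcal S_R}(\mu_0,\mu_1)$ as $R\to\infty$, where $\mathcal S_R=[-R,R]^n\times\Xi$.*

In particular, an arbitrarily thin window $\delta I\preceq Q\preceq\Lambda I$ generates the same metric as the whole cone $Q\succeq\delta I$. At $\Lambda=\delta$ the metric jumps to $W_2(\nu_0,\nu_1)$.

*Proof. Step 1: $\mathcal B_\delta\le D_{\mathcal S}$.* Let $(m_t,Q_t)$ be the geodesic between $s,s'\in\mathcal S$, and let $L_tQ_t+Q_tL_t=\dot Q_t$. By Appendix A.1, $C_t=Q_t-\delta I\succeq0$. This matrix satisfies $\dot C=LC+CL+2\delta L$.

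For $Y_t\sim\mathcal N(m_t,C_t)$ and $g\in C_b^\infty(\mathbb R^n)$, the heat equation and Gaussian integration by parts give
$$\frac d{dt}\mathbb Eg(Y_t)=\dot m\cdot\mathbb E\nabla g+\tfrac12\dot C:\mathbb E\nabla^2g=\mathbb E\big[(\dot m+L(Y_t-m))\cdot\nabla g+\delta L:\nabla^2g\big].$$
Both Gaussian identities extend to singular covariances by adding $\eta I$ and letting $\eta\downarrow0$.

The laws of $Y_t$ thus form a signed diffusion with $v=\dot m+L(y-m)$ and $A=\delta L$. Its cost at each time is
$$|\dot m|^2+\operatorname{tr}(LCL)+\delta\|L\|_F^2=|\dot m|^2+\operatorname{tr}(LQL)=d(s,s')^2 .$$

Now average over a coupling of two mixing laws with cost $\ell_j^2$, and replace $v$ and $A$ by their conditional expectations given $(t,Y_t)$. By Jensen's inequality, the result is a signed diffusion of action at most $\ell_j^2$ between the deconvolved laws.

Deconvolved laws do not depend on the mixing laws, so the diffusions belonging to consecutive links of a chain can be concatenated. Giving link $j$ a time proportional to $\ell_j$ yields action at most $(\sum_j\ell_j)^2$.

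*Step 2: $D_{\mathcal S}\le\mathcal B_\delta$.* Take a signed diffusion with action $\mathcal A$. Let $\psi_R(y)=(R\tanh(y_i/R))_{i\le n}$. Its Jacobian $E$ is diagonal with entries in $(0,1]$. The vector $w=(R^{-1}A_{ii}\tanh''(y_i/R))_{i\le n}$ satisfies $|w|\le\|A\|_F/R$. Define
$$\lambda_t=(\psi_R)_\#\nu_t\otimes\varepsilon_{\delta I},\qquad V_t(\psi_R(y),\delta I)=(Ev+w,\ 2EAE).$$

For $u\in\mathcal U$, apply (13) to $g_t(y)=u_t(\psi_R(y),\delta I)$. By the chain rule and (7), $v\cdot\nabla g+A:\nabla^2g=\partial_Vu$. Hence $(\lambda,V)$ is a relaxed flow on the compact set $[-R,R]^n\times\{\delta I\preceq Q\preceq\Lambda I\}$. Its endpoints are $\mu_i^R=((\psi_R)_\#\nu_i)*\gamma_{\delta I}$.

At $Q=\delta I$, formula (6) reads $\|(a,H)\|^2=|a|^2+\|H\|_F^2/(4\delta)$. The relaxed flow therefore has action at most $(1+\sqrt\delta/R)^2\mathcal A$. Enlarging the parameter set can only decrease (3), so Proposition 3 gives

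$$
D_{\mathcal S}(\mu_0^R,\mu_1^R)\le D_{\mathcal S_R}(\mu_0^R,\mu_1^R)\le(1+\sqrt\delta/R)\sqrt{\mathcal A}. \tag{14}
$$

Finally, $W_{\mathcal S}(\mu_i,\mu_i^R)^2\le\int|y-\psi_R(y)|^2d\nu_i\to0$ by dominated convergence. This proves the formula.

*Step 3: the limit of bounded mean sets.* By (14) and $D_{\mathcal S}\le D_{\mathcal S_R}$, it suffices to show that $W_{\mathcal S_R}(\mu_i,\mu_i^R)\to0$. Draw $(m,Q)$ from a compactly supported mixing law of $\mu_i$, and let $Z$ be an independent Brownian motion. For $t\in[0,1]$ put
$$X_t=m+(Q-\delta I)^{1/2}Z_t,\qquad \tilde Q_t=(1-t)Q+t\delta I\in\Xi .$$
Then $X_1\sim\nu_i$, and every $e_\omega(X_t,\tilde Q_t)$ is a martingale.

For large $R$, stop at time $1$ or on leaving $[-R,R]^n$, whichever comes first. By optional stopping, the law of the stopped pair is a mixing law of $\mu_i$ on $\mathcal S_R$. The distance from this pair to $(\psi_R(X_1),\delta I)$ tends to zero almost surely. It is dominated by $C+2\sup_t|X_t|\in L^2$, which proves the claim. ∎

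### 5.2 A Substitute for the Triangle Inequality

By Theorem 1(ii), a short chain gives no control of the direct cost when the means are confined. With free means there is a bound, and it does not depend on the number of links.

**Theorem 4.** *Under Assumption 2, write $D=D_{\mathcal S}(\mu_0,\mu_1)$. Then*

$$
D\le W_{\mathcal S}(\mu_0,\mu_1)\le W_2(\nu_0,\nu_1)\le D+2(n\delta)^{1/4}\sqrt D. \tag{15}
$$

*For every $r>0$ there are pairs of finite mixtures along which $D\to r$ and $W_{\mathcal S}\to(r^2+2\sqrt{n\delta}\,r)^{1/2}$. The upper bound on $W_{\mathcal S}$ is therefore sharp within a factor $\sqrt3$ for every $n$, $\delta$ and $r$.*

**Proposition 4.** *Let $\nu_0,\nu_1$ have finite second moments. Every signed diffusion between them satisfies*
$$W_2(\nu_0,\nu_1)\le\Big(\int_0^1\!\!\int|v|^2\,d\nu_t\,dt\Big)^{1/2}+2\Big(\int_0^1\!\!\int\|A\|_*\,d\nu_t\,dt\Big)^{1/2}.$$

*Proof.* Call the two integrals $I_v$ and $I_A$. Fix $a>0$ and a bounded Lipschitz function $\varphi$. With $\mathcal H$ the Hopf–Lax semigroup (Appendix A.3), define for $t\ge0$
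$$g_t(y)=\sup_{y'}\Big\{\mathcal H_{2a+t}\varphi(y')-\frac{|y-y'|^2}{2a}\Big\}.$$
This function is bounded and Lipschitz in $(t,y)$. It satisfies $g_0\le\varphi$ and $g_1\ge\mathcal H_{1+2a}\varphi$. As a supremum of shifted translates of $\mathcal H_{2a+t}\varphi$, it inherits

$$
g_t(y')-g_r(y)\le\frac{|y'-y|^2}{2(t-r)}\qquad(t>r). \tag{16}
$$

Next we bound its Hessian on both sides. The function $g_t+|y|^2/(2a)$ is a supremum of affine functions, so it is convex. Also,
$$g_t(y)-\frac{|y|^2}{2a}=\sup_{y'}\Big\{\Big(\mathcal H_{2a+t}\varphi(y')-\frac{|y'|^2}{4a}\Big)-\frac{|y'-2y|^2}{4a}\Big\}.$$
The expression in braces is jointly concave in $(y,y')$, so the left side is concave.

Mollify $g$ in space and forward in time. The mollifications lie in $C_b^\infty$, converge uniformly to $g$, satisfy (16), and have $\|\nabla^2g\|_{\rm op}\le1/a$. For them, (16) gives $\partial_tg+v\cdot\nabla g\le|v|^2/2$. Inserting them in (13) and passing to the limit yields
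$$\int\mathcal H_{1+2a}\varphi\,d\nu_1-\int\varphi\,d\nu_0\le\frac{I_v}2+\frac{I_A}a .$$
By Kantorovich duality, $W_2(\nu_0,\nu_1)^2\le(1+2a)(I_v+2I_A/a)$. The infimum over $a>0$ is $(\sqrt{I_v}+2\sqrt{I_A})^2$. ∎

*Proof of Theorem 4.* The middle inequality in (15) follows from the mixing laws $\nu_i\otimes\varepsilon_{\delta I}$. A signed diffusion with action $\mathcal A$ has $I_v\le\mathcal A$ and $I_A\le\sqrt{n\delta\mathcal A}$, because $\|A\|_*\le\sqrt n\|A\|_F$. Proposition 4 and Theorem 3 give the last inequality.

By Lemma 1(a) and Theorem 3, the limits (4) are the same for every $\Xi$ in Assumption 2. Choose $\tau$ so that the second limit is $r$. Then $n\tau=r^2+2\sqrt{n\delta}\,r$. Finally, Cauchy–Schwarz gives $r+2(n\delta)^{1/4}\sqrt r\le\sqrt3\,(r^2+2\sqrt{n\delta}\,r)^{1/2}$. ∎

## 6. Strong Duality and Sensitivity of the Robust Chance Constraint

Let $\hat\mu=\mathcal N[\hat\lambda]$ be a nominal mixture with $\hat\lambda=\sum_k\hat w_k\varepsilon_{\hat s_k}$ and $\hat s_k=(\hat m_k,\hat Q_k)\in\mathcal S$. Fix $x\ne0$ in (2), and rescale $(x,b)$ so that $|x|=1$. The component $s$ violates the constraint with probability
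$$F(s)=1-\Phi(z(s)),\qquad z(s)=\frac{b-m^\top x}{\sqrt{x^\top Qx}} .$$

### 6.1 Semi-infinite Formulation

**Theorem 5.** *Under Assumption 1, for $\rho>0$, the maximum of $\mu[\xi^\top x>b]$ subject to $\bar D_{\mathcal S}(\hat\mu,\mu)^2\le\rho$ is attained and equals*
$$\inf_{\beta>0,\ u\in\mathcal U}\Big\{\beta\rho+\sum_k\hat w_ku_0(\hat s_k):\ \ u_1\ge F\text{ on }\mathcal S,\quad\partial_tu+\frac{\|\nabla u\|_s^2}{4\beta}\le0\text{ on }[0,1]\times\mathcal S\Big\}.$$

*Proof.* Let $\mathcal C$ be the convex cone of pairs $(\beta,u)$ with $\beta>0$ that satisfy the differential inequality. A pair belongs to $\mathcal C$ exactly when $u/(2\beta)$ is feasible in (9). By Theorem 2, for every mixing law $\lambda$,
$$\inf_{\mathcal C}\Big\{\beta\rho+\langle u_0,\hat\mu\rangle-\int u_1\,d\lambda\Big\}=\inf_{\beta>0}\beta\big(\rho-\bar D_{\mathcal S}(\hat\mu,\mathcal N[\lambda])^2\big).$$
This is $0$ inside the ball and $-\infty$ outside it. The worst-case probability is therefore
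$$\max_\lambda\ \inf_{\mathcal C}\Big\{\beta\rho+\langle u_0,\hat\mu\rangle+\int(F-u_1)\,d\lambda\Big\}.$$
Exchange the maximum and the infimum by Appendix A.2, and add the constant $\max_{\mathcal S}(F-u_1)$ to $u$. ∎

For fixed $x$, this dual is a convex program. Restricting $u$ to any finite-dimensional subspace of $\mathcal U$ gives a valid upper bound on the risk.

### 6.2 The Effect of Fixing the Nominal Mixing Law

The ambiguity set of [12] is $\{\mathcal N[\lambda]:\mathbf W(\hat\lambda,\lambda)^2\le\rho\}$. Let $R^{\rm fix}(\rho)$ be the supremum, over this set, of the increase in violation probability relative to $\hat\mu$. Define $R^W(\rho)$ and $R^D(\rho)$ in the same way for the balls $W_{\mathcal S}(\hat\mu,\cdot)^2\le\rho$ and $D_{\mathcal S}(\hat\mu,\cdot)^2\le\rho$. Then $R^{\rm fix}\le R^W\le R^D$.

Let $\hat\nu_\delta=\sum_k\hat w_k\mathcal N(\hat m_k,\hat Q_k-\delta I)$, and put
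$$\Upsilon(\lambda)^2=\int\frac{(1+z(s)^2)\,\phi(z(s))^2}{x^\top Qx}\,d\lambda(s),\qquad\Upsilon_\delta=\Upsilon(\hat\nu_\delta\otimes\varepsilon_{\delta I}).$$

**Theorem 6.** *Let Assumption 2 hold, with every $\hat Q_k$ in the interior of $\Xi$. As $\rho\downarrow0$,*
$$R^{\rm fix}(\rho)\sim\Upsilon(\hat\lambda)\sqrt\rho,\qquad R^W(\rho)\sim R^D(\rho)\sim\Upsilon_\delta\sqrt\rho .$$
*The first coefficient does not depend on $\delta$. If $p$ is the density of $\xi^\top x$ under $\hat\mu$, the second satisfies*
$$\Upsilon_\delta^2\sim\frac{3\,p(b)}{4\sqrt{\pi\delta}}\qquad\text{as }\delta\downarrow0\text{ with }\hat\mu\text{ fixed}.$$

**Lemma 2.** *Suppose the covariances under $\lambda$ lie in a compact subset of $\operatorname{int}\Xi$. Then, as $r\downarrow0$,*
$$\sup_{\mathbf W(\lambda,\lambda')\le r}\int F\,d(\lambda'-\lambda)=\Upsilon(\lambda)\,r+O(r^2).$$

*Proof.* Write $F(s)=f(a,\sigma)$ with $a=m^\top x$ and $\sigma=\sqrt{x^\top Qx}$. Then $\nabla f=\sigma^{-1}\phi(z)(1,z)$. Both $\nabla f$ and $\nabla^2f$ are bounded on $\sigma\ge\sqrt\delta$. Projection onto $x$ does not increase $W_2$, so $s\mapsto(a,\sigma)$ is 1-Lipschitz for $d$. Taylor's formula and Cauchy–Schwarz give the upper bound.

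For the lower bound, put $h=r/\Upsilon(\lambda)$ and $M=I+h\sigma^{-1}f_\sigma\,xx^\top$. Move $(m,Q)$ to $(m+hf_a\,x,\ MQM)$, which lies in $\mathcal S$ for small $r$. This moves $(a,\sigma)$ by $h\nabla f$. The corresponding affine map of $\mathbb R^n$ shows that the squared cost is at most $h^2|\nabla f|^2$. The total squared cost is thus at most $r^2$, and the gain is $\Upsilon(\lambda)r+O(r^2)$. ∎

*Proof of Theorem 6.* Lemma 2 gives the claim for $R^{\rm fix}$.

For $\delta'$ slightly above $\delta$, the measure $\hat\nu_{\delta'}\otimes\varepsilon_{\delta'I}$ is another mixing law of $\hat\mu$ to which Lemma 2 applies. Hence $\liminf R^W(\rho)/\sqrt\rho\ge\Upsilon_{\delta'}$. If $p_\delta$ is the density of $x^\top Y$ for $Y\sim\hat\nu_\delta$, then
$$\Upsilon_\delta^2=\delta^{-1/2}\int(1+z^2)\phi(z)^2\,p_\delta(b-\sqrt\delta z)\,dz .$$
This is continuous in $\delta$, so we may let $\delta'\downarrow\delta$. The same formula gives the stated asymptotics, since $\int(1+z^2)\phi(z)^2dz=3/(4\sqrt\pi)$.

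It remains to bound $R^D$ from above. Let $g(y)=F(y,\delta I)$ and $\Gamma=|\nabla g|^2+\delta\|\nabla^2g\|_F^2$. Both lie in $C_b^\infty$. The violation probability under $\nu*\gamma_{\delta I}$ is $\int g\,d\nu$, and $\int\Gamma\,d\hat\nu_\delta=\Upsilon_\delta^2$.

Consider a signed diffusion from $\hat\nu_\delta$ to $\nu$ with action at most $r^2$. Testing (13) with products $a(t)\Gamma(y)$ gives $\int\Gamma\,d\nu_t\le\Upsilon_\delta^2+Cr$ for almost every $t$. Testing with $g$ and using Cauchy–Schwarz then gives
$$\int g\,d(\nu-\hat\nu_\delta)\le r\,(\Upsilon_\delta^2+Cr)^{1/2}.$$
By Theorem 3, $\limsup R^D(\rho)/\sqrt\rho\le\Upsilon_\delta$. ∎

The ambiguity set of [12] is therefore not, in general, the ball of (1). It suits applications in which the fitted components represent real regimes. When the mixture is only a device for fitting a density, the metric ball is the corresponding set that does not depend on the representation, and its sensitivity is governed by the covariance floor.

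## 7. Conclusion

With a full-dimensional mean set, Gaussian-mixture transport on a compact convex product set stops being a metric as soon as the covariance may vary. The metric it generates still has a convex dynamic description. With free means and a scalar floor, it is transport with drift and signed diffusion, and the floor sets the price of diffusion.

Two questions remain. If $\Xi$ is not geodesically convex, Theorem 2 determines $\bar D_{\mathcal S}$ exactly but $D_{\mathcal S}$ only up to a constant. In (15), the best universal coefficient of $(n\delta)^{1/4}\sqrt D$ lies between $\sqrt2$ and $2$, and we have not determined it.

## Appendix A. Known Results and Tools

**A.1 Bures–Wasserstein geometry [1, 6, 20].** On $\mathbb R^n\times\mathbb S^n_{++}$, the distance $d$ is the Riemannian distance of (6). The constant-speed minimizing geodesic is
$$m_t=(1-t)m_0+tm_1,\qquad Q_t=((1-t)I+tM)\,Q_0\,((1-t)I+tM),$$
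where $M\succ0$ and $MQ_0M=Q_1$. It satisfies $Q_t\preceq(1-t)Q_0+tQ_1$ and the barycenter equation
$$Q_t=(1-t)\big(Q_t^{1/2}Q_0Q_t^{1/2}\big)^{1/2}+t\big(Q_t^{1/2}Q_1Q_t^{1/2}\big)^{1/2}.$$
If $Q_0,Q_1\succeq\delta I$, operator monotonicity of the square root gives $Q_t\succeq\sqrt\delta\,Q_t^{1/2}$, and hence $Q_t\succeq\delta I$. So geodesics preserve scalar floors and arbitrary matrix ceilings.

**A.2 Minimax theorem [14].** Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex subset of a vector space. Suppose $f:X\times Y\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second. Then $\max_X\inf_Yf=\inf_Y\max_Xf$.

**A.3 Hopf–Lax semigroup and Kantorovich duality [23].** For bounded Lipschitz $\varphi$ and $r>0$, put
$$\mathcal H_r\varphi(y)=\inf_{y'}\Big\{\varphi(y')+\frac{|y-y'|^2}{2r}\Big\}.$$
This function is bounded and Lipschitz in $(r,y)$, and $\mathcal H_r\varphi-|\cdot|^2/(2r)$ is concave. For $t>r$,
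$$\mathcal H_t\varphi(y')-\mathcal H_r\varphi(y)\le\frac{|y'-y|^2}{2(t-r)} .$$
For laws $\nu_0,\nu_1$ with finite second moments,
$$\frac{W_2(\nu_0,\nu_1)^2}{2r}=\sup_\varphi\Big\{\int\mathcal H_r\varphi\,d\nu_1-\int\varphi\,d\nu_0\Big\},$$
where the supremum runs over bounded Lipschitz functions.
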